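\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{A one-edge exchange proof of Padberg's conjecture\\ on the rank of the matching polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padberg~\cite{Pa13} conjectured that every matching polytope has geometric rank at most one, and Arulselvan and Karch~\cite{AK13} proved this using ear decompositions. We derive the result from Edmonds' linear description alone, by exchanging a single edge of a matching.
\end{abstract}

\section{Preliminaries}

Geometric rank is due to Padberg~\cite{Pa13}. We recall his definitions for a full dimensional polytope $P\subseteq\mathbb{R}^n$ with integral vertices, which is the only case we need. Each facet of such a polytope is induced by an inequality that is unique up to scaling. A \emph{ridge} of $P$ is a face of dimension $n-2$.

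\begin{defn}
A ``formulation'' of $P$ is a set of facet inducing inequalities whose integer solutions are exactly the points of $P\cap\mathbb{Z}^n$. It is ``minimal'' if none of its proper subsets is a formulation.
\end{defn}

\begin{defn}
A facet has rank $0$ if its inequality belongs to some minimal formulation. A facet that is not of rank at most $r$ has rank $r+1$ if it meets a facet of rank at most $r$ in a ridge. The ``geometric rank'' of $P$ is the largest rank of a facet.
\end{defn}

We use three textbook facts on polytopes~\cite[Lecture~2]{Zi95}. Every face is the convex hull of the vertices it contains. The facets are the maximal proper faces. Every facet of a facet $F$ of $P$ is a ridge of the form $F\cap F'$, where $F'$ is another facet of $P$.

\section{An exchange property of factor critical graphs}

Throughout, $G=(V,E)$ is a finite loopless graph with $E\neq\emptyset$; parallel edges are allowed. We write $\delta(v)$ for the set of edges at a node $v$, and $E[U]$ for the edge set of the induced subgraph $G[U]$.

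\begin{defn}
Let $U\subseteq V$ have odd size $|U|\ge3$. A matching $M$ ``fills'' $U$ if $|M\cap E[U]|=(|U|-1)/2$. The graph $G[U]$ is ``factor critical'' if $G[U]-u$ has a perfect matching for each $u\in U$.
\end{defn}

In a factor critical graph, \emph{every node $u$ has at least two neighbours}. Indeed, deleting any other node leaves a perfect matching that gives $u$ a neighbour $w$, and deleting $w$ instead gives it a second one. This is the only property of these graphs that we use.

\begin{lem}\label{lem:exchange}
Let $G[U]$ and $G[S]$ be factor critical, and let $v\in U$ be a node with the largest number of neighbours in $U$. If some matching fills $U$ but not $S$, then some such matching covers $v$.
\end{lem}

\begin{proof}
Let $M$ fill $U$ but not $S$. Dropping the edges outside $E[U]$ preserves both properties, so assume $M\subseteq E[U]$. If $M$ covers $v$, we are done. Otherwise $M$ is a perfect matching of $G[U]-v$. For each neighbour $w\in U$ of $v$, let $ww'$ be the edge of $M$ at $w$ and put
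\[M_w=M-ww'+vw.\]
This matching fills $U$ and covers $v$, so we are done unless every $M_w$ fills $S$. Suppose that they all do.

Each exchange then gains an edge inside $S$, so $v,w\in S$ and $w'\notin S$ for every $w$. Moreover, $M\cap E[S]$ is exactly one edge short of filling $S$, so it misses exactly three nodes of $S$. Among these are $v$ and all the nodes $w$, of which there are at least two. Hence $v$ has exactly two neighbours in $U$. All other nodes of $S$ are covered by $M\subseteq E[U]$, so $S\subseteq U$. But now each $w$ has at least three neighbours in $U$, namely two in $S$ and $w'$ outside $S$. This contradicts the choice of $v$.
\end{proof}

\section{The matching polytope and its geometric rank}

The matching polytope $P\subseteq\mathbb{R}^E$ is the convex hull of the matchings of $G$, which we identify with their incidence vectors. We write $x(A)=\sum_{e\in A}x_e$. Edmonds~\cite{Ed65} proved that $P$ is the solution set of the following system.
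\begin{itemize}
\item[(i)] $x_e\ge0$ for all $e\in E$,
\item[(ii)] $x(\delta(v))\le1$ for all $v\in V$,
\item[(iii)] $x(E[U])\le(|U|-1)/2$ for all $U\subseteq V$ of odd size $|U|\ge3$.
\end{itemize}
Every facet is therefore induced by one of these inequalities. Since $P$ contains $0$ and all unit vectors $\chi^e$, it is full dimensional and each inequality (i) induces a facet. For a node $v$, let
\[D_v=\{x\in P: x(\delta(v))=1\}.\]
This is a proper face of $P$, since it does not contain $0$.

The next theorem is Padberg's conjecture. It was proved by Arulselvan and Karch~\cite{AK13}, and a journal version appeared as~\cite{Ar15}.

\begin{thm}\label{thm:main}
For every graph, the matching polytope has geometric rank at most $1$.
\end{thm}

\noindent\textit{Note: The bound is attained by the cycle with five nodes. There (i) and (ii) form the only minimal formulation, which leaves out the facet $x(E)\le2$.}

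\medskip
We take from~\cite{AK13} the plan of intersecting a facet of type (iii) with $D_v$ for a suitable node $v$. That paper starts from the characterization of the facets by Pulleyblank and Edmonds~\cite{PE74}. For each remaining inequality it then constructs a matching in the intersection at which the inequality is slack, through a case analysis with nice odd cycles and ear decompositions. Here such a matching need not be built from scratch. Two distinct facets are always told apart by some matching, and Lemma~\ref{lem:exchange} moves that matching into $D_v$.

We begin with the facets of rank $0$. The lemma below is essentially part of \cite[Lemma~3.2]{AK13}, and we prove it in full. The first step of the proof is the standard argument for clique facets~\cite{Pa73}.

\begin{lem}\label{lem:zero}
Every facet induced by an inequality (i) or (ii) has rank $0$.
\end{lem}

\begin{proof}
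Call a set of pairwise intersecting edges a \emph{clique}. If $K$ is a maximal clique, then $x(K)\le1$ induces a facet. Indeed, take the matchings $\{e\}$ with $e\in K$ and, for each $f\notin K$, one matching $\{e,f\}$ with $e\in K$. These are $|E|$ linearly independent points with $x(K)=1$.

For each non-isolated node $u$, extend $\delta(u)$ to a maximal clique $K_u$. The inequalities (i) and $x(K_u)\le1$ imply (ii), so they form a formulation. If an integer point violates only one member of this set, that member remains when we prune the set to a minimal formulation, and so has rank $0$. For $x_e\ge0$, such a point is $-\chi^e$.

Now let $D_v$ be a facet. Then $K_v=\delta(v)$, since an edge $e\in K_v\setminus\delta(v)$ would put $D_v$ inside the different facet $x_e=0$. It suffices to find $e,f\in\delta(v)$, possibly equal, such that every $K_u$ containing both equals $\delta(v)$. Then $\chi^e+\chi^f$ is the required point.

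If $v$ has at most two neighbours, choose $e,f$ to reach all of them. A maximal clique containing $e$ and $f$ also contains the edges parallel to them, so it contains, and hence equals, $\delta(v)$.

Otherwise choose $e=va$ and $f=vb$ with $a\ne b$, and with $a,b$ non-adjacent if possible. Suppose that $K_u\ne\delta(v)$ contains both. Then $K_u$ contains an edge $ab$, so $K_u\subseteq E[\{v,a,b\}]$ and $u\in\{v,a,b\}$. By the choice of $a$ and $b$, the neighbours of $v$ are pairwise adjacent. A third neighbour of $v$ is thus adjacent to $u$, contradicting $\delta(u)\subseteq K_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be any facet that is not of rank $0$. By Lemma~\ref{lem:zero}, $F$ is induced by the inequality (iii) of some set $U$, and it equals no $D_u$. Being a maximal proper face, it is then contained in no $D_u$. So for each $u\in U$ some matching fills $U$ and misses $u$, which means that $G[U]$ is factor critical. (This observation is familiar from Lov\'asz's proof of Edmonds' theorem~\cite{Lo79}.)

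Choose $v\in U$ with the largest number of neighbours in $U$. Since $F\cap D_v$ is a proper face of $F$, it lies in a facet of $F$. Hence $P$ has a facet $F'\neq F$ such that $F\cap F'$ is a ridge and
\begin{equation}\label{eq:ridge}
F\cap D_v\subseteq F'.
\end{equation}

Suppose that $F'$ is not of rank $0$. By the first paragraph, $F'$ is induced by the inequality (iii) of a set $S$ with $G[S]$ factor critical. As $F\not\subseteq F'$, some matching fills $U$ but not $S$. By Lemma~\ref{lem:exchange}, some such matching covers $v$. That matching lies in $F\cap D_v$ but not in $F'$, contradicting~\eqref{eq:ridge}. So $F'$ has rank $0$, and $F$ has rank $1$.
\end{proof}

\end{document}
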